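# A short proof of the equivalence of reward-rate maximization and Bayes-risk minimization under a geometric deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer who must identify one of finitely many densities from independent samples can balance speed against accuracy by minimizing a Bayes risk or by maximizing a reward rate. Dayanik and Yu proved that the two criteria are equivalent under an independent geometric deadline, a positive nondecision time, and nonnegative rewards. The maximum reward rate is the unique sampling cost at which Bayes-optimal rules break even, and at that cost a first entrance rule attains it. We give a short, self-contained proof of their theorem. The main step shows that the worst-case regret of the first entrance rule is at most a fixed fraction of itself, and hence is zero. This step needs only Fubini's theorem. It uses no martingale, Snell envelope, fixed point theorem, measurable selection, or approximation of the value function. We also replace the bisection search over sampling costs by a single recursion that converges exponentially fast.

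**Key words.** reward rate, Bayes risk, sequential multihypothesis testing, optimal stopping, fractional programming

**AMS subject classifications.** 62L15, 62C10, 60G40

## 1. Introduction

A decision maker who collects evidence for longer makes fewer mistakes but completes fewer tasks. Sequential analysis settles this conflict by pricing time and minimizing a Bayes risk [1, 11, 15]. Models of human and animal choice often maximize the reward earned per unit time instead [3]. Dayanik and Yu [4] showed that, for identification under a geometric deadline, the second criterion is the first with a particular price of time. Our purpose is to prove their theorem with as little apparatus as possible.

An unknown index $M\in\{1,\dots,m\}$ has prior distribution $\pi$. Given $M=j$, the observations $X_1,X_2,\dots$ are independent with density $f_j$. A deadline $\Theta$, independent of $(M,X_1,X_2,\dots)$, has distribution
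$$\mathbb P\{\Theta=n\}=pq^{n-1},\qquad n\ge1,\quad 0<p<1,\quad q=1-p .$$
The observer sees the samples, and sees the deadline when it arrives. A decision rule $\delta=(\tau,\mu)$ consists of a stopping time $\tau\ge0$ for this information and a choice $\mu\in\{1,\dots,m\}$ based on what is known at $\tau$. The choice registers after a further fixed time $T_0>0$. A correct choice of $j$ that registers before the deadline earns $r_j\ge0$. The duration and the reward of the experiment are therefore
$$T=(\tau+T_0)\wedge\Theta,\qquad R=r_M1_{\{\mu=M,\ \tau+T_0<\Theta\}} .$$
These assumptions hold throughout. The reward rate of a rule and the maximum reward rate are
$$\rho(\delta)=\frac{\mathbb E_\pi R}{\mathbb E_\pi T},\qquad V=\sup_\delta\rho(\delta).$$
The associated Bayes problem charges $c\ge0$ per unit time, and $r_M$ for a wrong or late answer. Its value is
$$W(\pi;c)=\inf_\delta\mathbb E_\pi[cT+r_M-R].$$
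Write $r\cdot\pi=\sum_jr_j\pi_j$. The theorem of Dayanik and Yu [4, Propositions 7–9 and 11, Corollary 10, and section 3.3] can be stated in four parts.

**(A)** Let $\Gamma(c)$ be the set of priors for which stopping at once is Bayes optimal. It is a union of $m$ convex sets, each containing the corresponding vertex of the simplex. For every prior, it is Bayes optimal to stop when the posterior first enters $\Gamma(c)$ and to choose a hypothesis with the largest posterior expected reward.

**(B)** The function $c\mapsto W(\pi;c)$ is strictly increasing, concave, and continuous, and
$$W(\pi;c)\gtreqless r\cdot\pi\quad\text{if and only if}\quad c\gtreqless V .$$

**(C)** A rule has reward rate $V$ if and only if it is Bayes optimal at cost $V$. In particular, the rule in (A) with $c=V$ attains $V$. Under a rule that is Bayes optimal at cost $c$, the expected sampling cost equals the expected reward if and only if $c=V$.

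**(D)** The rate $V$ and the Bayes value function at cost $V$ can be computed by an iteration that converges exponentially fast.

The passage from a ratio to a difference in (B) and (C) is the parametric method of Dinkelbach [6]. Ferguson [7, Chapter 6] develops it for stopping rules, and Streeter [14] also combines it with bisection. It takes a few lines, and we use it unchanged. However, it does not produce an optimal rule, so the substance of the theorem lies in (A).

In [4], part (A) rests on a reduction to Markov optimal stopping, the dynamic programming principle, a contraction, successive approximations, and a proof that concavity survives each approximation. The shortest earlier route known to us combines Dinkelbach's method with general optimal stopping theory. That theory constructs the Snell envelope, or a solution of Bellman's equation, and then verifies that the entrance rule realizes it [7, 11, 12]. Recent work treats the Bellman equation of sequential analysis without contractivity [9]. Existence of optimal stopping times can also be deduced from weak compactness and an extreme point theorem [10].

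We omit both the construction and the verification. The stopping region is defined directly from the infimum over all rules. Let $\Delta$ be the largest regret of its first entrance rule over all priors. Conditioning on the first observation gives $\Delta\le q\Delta$, and this proves optimality. The estimate is of the kind familiar from discounted dynamic programming [2, 5]. The saving comes from applying it to the regret, where only the trivial half of Bellman's equation is needed. The argument depends on the geometric deadline and does not replace the general theory in other settings.

Two further ideas are borrowed. The convexity argument is the classical one of [1, 15]. The recursion in (D) adapts the restart characterization of the Gittins index due to Katehakis and Veinott [8], which Sonin [13] extended to chains with termination.

Section 2 proves (A). Section 3 proves (B), (C), and (D). Section 4 solves a two-hypothesis example. No result from the cited works is used in the proofs.

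## 2. Sequential identification: Minimizing the Bayes risk

Fix $c\ge0$. We let the prior range over the simplex $\mathcal S$ of probability vectors in $\mathbb R^m$, and denote it by $y$. We show that

- the loss of a rule is linear in $y$ and satisfies a one-step identity (section 2.1);
- the stopping region is a union of $m$ closed convex sets (section 2.2);
- its first entrance rule is optimal (section 2.3).

### 2.1. Decision rules and their losses

On $\{\Theta>n\}$, the information at time $n$ consists of $X_1,\dots,X_n$. Nothing done at or after the deadline affects $T$ or $R$. We may therefore identify a rule with a sequence of Borel maps
$$\delta=(d_n)_{n\ge0},\qquad d_n:\mathbb R^n\to\{0,1,\dots,m\},$$
where $d_0$ is a constant, $0$ means "continue," and $i\ge1$ means "stop and choose $i$." Given $(\tau,\mu)$, take $d_n(X_1,\dots,X_n)$ to be the value of $\mu1_{\{\tau=n\}}$ on $\{\Theta>n\}$. Given $(d_n)$, stop at the first nonzero value or at the deadline, whichever comes first. Both translations preserve $T$ and $R$.

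Put
$$\beta=\mathbb P\{\Theta>T_0\},\qquad \kappa=\mathbb E[T_0\wedge\Theta],\qquad \bar r=\max_jr_j,\qquad g(y)=\max_jr_jy_j .$$
Since $T_0\wedge\Theta\le T\le\Theta$, every rule satisfies
$$0<\kappa\le\mathbb E_yT\le1/p. \tag{1}$$

Let $L_j(\delta)$ be the expectation of $cT-R$ when the true density is $f_j$, and define
$$L(y,\delta)=\sum_jy_jL_j(\delta),\qquad F(y)=\inf_\delta L(y,\delta)=W(y;c)-r\cdot y .$$
A rule is Bayes optimal exactly when it minimizes $L(y,\cdot)$. Because $|L_j(\delta)|\le c/p+\bar r$ for all $j$ and $\delta$, the function $F$ is bounded and Lipschitz. Stopping at once and choosing $i$ has loss $H_i(y)=c\kappa-\beta r_iy_i$. The least loss from stopping at once is thus
$$H(y)=\min_iH_i(y)=c\kappa-\beta g(y).$$

Write $f_y(x)=\sum_jy_jf_j(x)$. The Bayes update $D(y,x)\in\mathcal S$ is given by $D_j(y,x)=y_jf_j(x)/f_y(x)$, with $D(y,x)=y$ if $f_y(x)=0$. For bounded Borel $w$ on $\mathcal S$, let
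$$(Pw)(y)=\int w(D(y,x))f_y(x)\,dx .$$
Finally, let $\delta^x=(d_{n+1}(x,\cdot))_{n\ge0}$ be the remainder of the rule $\delta$ after a first observation $x$.

**Proposition 1.** *If $d_0=0$, then*
$$L(y,\delta)=c+q\int L\big(D(y,x),\delta^x\big)f_y(x)\,dx. \tag{2}$$

*Proof.* If $\Theta=1$, then $T=1$ and $R=0$. Given $\Theta>1$, which has probability $q$, the variable $\Theta-1$ is again geometric and independent of the observations. In that case $T=1+T'$ and $R=R'$, where $T'$ and $R'$ result from running $\delta^{X_1}$ on $X_2,X_3,\dots$ with deadline $\Theta-1$. By Fubini's theorem,
$$L_j(\delta)=c+q\int L_j(\delta^x)f_j(x)\,dx .$$
Multiply by $y_j$, use $y_jf_j(x)=D_j(y,x)f_y(x)$, and sum over $j$. ∎

### 2.2. Shape of the stopping region

Define
$$\Gamma_i=\{y:F(y)=H_i(y)\},\qquad \Gamma=\Gamma(c)=\{y:F(y)=H(y)\}=\Gamma_1\cup\dots\cup\Gamma_m .$$

**Proposition 2.** *Each $\Gamma_i$ is closed and convex and contains the $i$th vertex of $\mathcal S$.*

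*Proof.* The set $\Gamma_i$ is the intersection, over all $\delta$, of the closed convex sets $\{y\in\mathcal S:H_i(y)\le L(y,\delta)\}$. When $M=i$, every rule has $T\ge T_0\wedge\Theta$ and $R\le r_i1_{\{T_0<\Theta\}}$. Choosing $i$ at once gives equality in both. ∎

### 2.3. Optimality of the first entrance rule

For $y\in\mathcal S$, let $\Pi_0=y$ and $\Pi_{n+1}=D(\Pi_n,X_{n+1})$. Before the deadline, $\Pi_n$ is the posterior distribution of $M$ under the prior $y$. Let $\delta_y$ be the rule that stops at the first $n$ with $\Pi_n\in\Gamma$ and chooses an $i$ maximizing $r_i\Pi_n^{(i)}$, say the smallest. This rule is Borel because $\Gamma$ is closed. It is the rule defined by equations (4) and (12) of [4]. By construction,
$$(\delta_y)^x=\delta_{D(y,x)}\qquad\text{for }y\notin\Gamma. \tag{3}$$

**Proposition 3.** *For every $y\in\mathcal S$, the rule $\delta_y$ is Bayes optimal.*

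*Proof.* Let
$$\Delta=\sup_{y\in\mathcal S}\,[L(y,\delta_y)-F(y)],$$
so that $0\le\Delta<\infty$. If $y\in\Gamma$, then $L(y,\delta_y)=H(y)=F(y)$.

Suppose $y\notin\Gamma$. Rules that stop at once have loss at least $H(y)>F(y)$, so $F(y)$ is the infimum over rules with $d_0=0$. For each such rule, (2) and $L\ge F$ give a loss of at least $c+q(PF)(y)$. Hence
$$F(y)\ge c+q(PF)(y). \tag{4}$$
On the other hand, (2), (3), and the definition of $\Delta$ give
$$L(y,\delta_y)\le c+q(PF)(y)+q\Delta .$$
Subtracting, we obtain $L(y,\delta_y)-F(y)\le q\Delta$. Therefore $\Delta\le q\Delta$, and $\Delta=0$. ∎

Propositions 2 and 3 prove (A).

## 3. Sequential identification: Maximizing the reward rate

We now fix the prior $\pi$ and display the dependence of $L$ and $F$ on $c$. We show that

- $V$ is the unique zero of $F(\pi;\cdot)$, and the two criteria have the same optimal rules at that cost (section 3.1);
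- a single recursion computes $V$ and $F(\cdot\,;V)$ together (section 3.2).

### 3.1. Equivalence of the two criteria

**Proposition 4.** *Statements* (B) *and* (C) *hold. Moreover,*
$$\frac{\beta g(\pi)}{\kappa}\le V\le\frac{r\cdot\pi}{\kappa},\qquad c\kappa\le W(\pi;c)\le c\kappa+r\cdot\pi-\beta g(\pi). \tag{5}$$

*Proof.* The lower bound on $V$ and the upper bound on $W$ come from stopping at once. The other two bounds follow from (1) and $R\le r_M$. In particular, $V$ is finite.

For every rule,
$$L(\pi,\delta;c)=\big(c-\rho(\delta)\big)\,\mathbb E_\pi T. \tag{6}$$
At $c=V$, equations (1) and (6) give $0\le L(\pi,\delta;V)\le(V-\rho(\delta))/p$. Hence $F(\pi;V)=0$. By (6), this infimum is attained exactly by the rules with $\rho(\delta)=V$. Proposition 3 with $c=V$ shows that $\delta_\pi$ is one of them.

The function $F(\pi;\cdot)$ is an infimum of affine functions with slopes in $[\kappa,1/p]$. It is therefore concave, and
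$$\kappa(c'-c)\le F(\pi;c')-F(\pi;c)\le(c'-c)/p\qquad\text{for }c'>c .$$
So it is continuous and strictly increasing, and it has the sign of $c-V$. This is (B).

Bayes-optimal rules exist at every cost $c$ by Proposition 3. Each satisfies $\mathbb E_\pi[cT]-\mathbb E_\pi R=F(\pi;c)$, which vanishes if and only if $c=V$. This completes (C). ∎

By (5), $V>0$ unless $r\cdot\pi=0$. For integer $T_0$ we have $\beta=q^{T_0}$ and $\kappa=(1-\beta)/p$, and (5) gives the bounds of [4, Proposition 9].

### 3.2. Computing the maximum reward rate

Bellman's equation was not needed above, but it now follows easily. Consider the rule that observes $X_1=x$ and then follows $\delta_{D(y,x)}$. By (2) and Proposition 3, its loss is $c+q(PF)(y)$. Thus $F\le c+qPF$ everywhere, with equality off $\Gamma$ by (4). Also $F\le H$, with equality on $\Gamma$. Hence
$$F=\min\{H,\ c+qPF\}. \tag{7}$$
The map $w\mapsto\min\{H,c+qPw\}$ is $q$-Lipschitz in the supremum norm, so its iterates converge to $F$ at rate $q^n$. Together with (B) and (5), this justifies the procedure of [4], which bisects on $c$ and runs value iteration at each trial cost.

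The outer search can be removed. Put $\gamma=1-p\kappa\in(0,1)$ and $\lambda=\max\{q,\gamma\}<1$. If $T_0\ge1$, then $\kappa\ge1$ and $\lambda=q$. On bounded Borel functions, define
$$(Kw)(y)=\max\{\beta g(y)+\gamma w(\pi),\ q(Pw)(y)\}.$$
The term $w(\pi)$ represents a restart from the prior. The operator depends on $\pi$, but it does not involve the unknown $V$.

**Proposition 5.** *Let $u=V/p-F(\cdot\,;V)$, $w_0=0$, and $w_{n+1}=Kw_n$. Then $V=p\,u(\pi)$, $u=Ku$, and*
$$\|w_n-u\|_\infty\le\varepsilon_n:=\frac{\beta\bar r\,\lambda^n}{1-\lambda}.$$
*In particular, $|V-p\,w_n(\pi)|\le\beta\bar r\,q^n$ when $T_0\ge1$.*

*Proof.* Since $F(\pi;V)=0$, we have $u(\pi)=V/p$. At cost $c=V$,
$$V/p-H=\beta g+\gamma u(\pi),\qquad V/p-(V+qPF)=qPu. \tag{8}$$
Subtracting (7) from $V/p$ therefore gives $u=Ku$. The operator $K$ is $\lambda$-Lipschitz in the supremum norm, so $\|w_n-u\|_\infty\le\lambda^n\|u\|_\infty$. Finally, $K0=\beta g$ gives $\|u\|_\infty\le\lambda\|u\|_\infty+\beta\bar r$. ∎

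This proves (D). As in [4], the rate refers to iterations in which the integrals are evaluated exactly.

*Remark 6.* The iterates also yield nearly optimal rules. Take $c=V$ and
$$\Gamma'=\{y:w_n(y)-\beta g(y)-\gamma w_n(\pi)\le2\varepsilon_n\}.$$
By (8), $H-F=u-\beta g-\gamma u(\pi)$. It follows that $\Gamma\subseteq\Gamma'$ and that $H-F\le4\varepsilon_n$ on $\Gamma'$. For the first entrance rule into $\Gamma'$, the proof of Proposition 3 gives $\Delta\le\max\{4\varepsilon_n,q\Delta\}$, and so $\Delta\le4\varepsilon_n$. By (1) and (6), this rule has reward rate at least $V-4\varepsilon_n/\kappa$.

## 4. An example

Take $m=2$, $r_1=r_2=1$, and a prior with both coordinates positive. Suppose that each observation reveals $M$ with probability $\theta\in(0,1)$ and is otherwise uninformative. For instance, let
$$f_1=\theta1_{[0,1)}+(1-\theta)1_{[2,3)},\qquad f_2=\theta1_{[1,2)}+(1-\theta)1_{[2,3)} .$$
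The posterior stays at $\pi$ until it jumps to a vertex. Write $a=u(\pi)$. By Proposition 2 and (8), $u$ equals $\beta+\gamma a$ at both vertices. The equation $u=Ku$ at $\pi$ becomes
$$a=\max\big\{\beta g(\pi)+\gamma a,\ \ q\theta(\beta+\gamma a)+q(1-\theta)a\big\}.$$
Both branches are affine in $a$ with slope less than one, so $a$ is the larger of their fixed points. Hence
$$V=pa=\max\left\{\frac{\beta g(\pi)}{\kappa},\ \frac{\beta q\theta}{1+q\theta\kappa}\right\}.$$
The first term is the reward rate of answering at once, and the second is that of waiting for a revealing observation. Answering at once is optimal exactly when $\max\{\pi_1,\pi_2\}\ge q\theta\kappa/(1+q\theta\kappa)$.
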